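# Application of Nonnegative Splines to Super-parametric Density Estimation: Windows Are Almost as Economical as Amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density estimator can be kept nonnegative by squaring an amplitude or by mixing fixed nonnegative windows. Mixing makes the log-likelihood concave, but the usual windows approximate badly near a zero of the density. We show that in one variable this defect comes from the choice of windows. There are $k\cdot\mathrm{polylog}(k/\varepsilon)$ fixed windows whose mixtures approximate every polynomial density of degree $k$ within $\varepsilon$. The resulting maximum likelihood estimator competes with all polynomial amplitudes, with no assumption on the true density. The proof rests on an exact theorem: all polynomials of degree $k$ that are nonnegative on $n$ equally spaced points are nonnegative combinations of $(k\log n)^{O(1)}$ fixed nonnegative functions. Hence the standard cyclic polytopes have extended formulations of size $(k\log n)^{O(1)}$, where the earlier bound was $O(\log n)^{\lfloor k/2\rfloor}$. It also follows that the cone of positive semidefinite Toeplitz matrices has polyhedral approximations of nearly linear size.

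## Introduction

Let $X_1,\dots,X_m$ be independent observations from a density $f$ on $[0,1]$. Fix densities $\varphi_1,\dots,\varphi_N$, called windows, and consider the mixtures

$$g=\sum_{i=1}^N c_i\varphi_i,\qquad c_i\ge0,\qquad\sum_i c_i=1. \tag{1}$$

The super-parametric estimator $\hat f$ of Tsai [1] is a mixture that maximizes the likelihood

$$l=\prod_{j=1}^m g(X_j). \tag{2}$$

It was proposed as an alternative to the method of Good and Gaskins [2], in which the density is the square of an orthogonal series, the probability amplitude. Tsai used Bernstein polynomials as windows, and expected that further useful splines would be designed.

Bernstein windows are much less economical than amplitudes. The density $12(x-\frac12)^2$ has a linear amplitude, yet it needs order $1/\varepsilon$ Bernstein windows for accuracy $\varepsilon$ (Example 1). Limitations of this kind are a standard argument against models with nonnegative coefficients [3]. The question is whether every family of windows must be so wasteful. We prove that suitable windows lose only a polylogarithmic factor.

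Throughout, $\log$ has base 2 and $\|\cdot\|$ is the supremum norm. The letter $C$ denotes an absolute constant that may change from line to line.

## Parzen windows and probability amplitudes

The main result is an exact statement on a grid.

**Theorem 1.** Let $k,L\ge1$ and $\Omega=\{0,1,\dots,2^L-1\}$. There is a family of at most $(2kL)^C$ nonnegative functions on $\Omega$ such that every polynomial of degree at most $k$ that is nonnegative on $\Omega$ equals, on $\Omega$, a nonnegative combination of them.

Let $\mathcal P_k$ be the set of densities on $[0,1]$ that are polynomials of degree at most $k$. It contains the squares of all normalized polynomial amplitudes of degree at most $k/2$.

**Theorem 2.** Let $k\ge1$ and $0<\varepsilon\le1/2$. There are

$$N\le k\,\bigl(2\log(k/\varepsilon)\bigr)^C$$

continuous windows such that for every $p\in\mathcal P_k$ some mixture (1) satisfies $\|g-p\|\le\varepsilon$ and $g\ge(1-\varepsilon)p$. The windows are linear splines in the variable $\theta=\arccos(1-2x)$.

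Constructions of logarithmic size go back to Ben-Tal and Nemirovski [4], who approximated the disc by repeated folding. The closest earlier result is that of Bogomolov, Fiorini, Maksimenko and Pashkovich [5]. For $k\ge2$ they proved Theorem 1, in the language of cyclic polytopes, with $O(L)^{\lfloor k/2\rfloor}$ functions. We know of no later improvement. They multiply representations of quadratic factors, so their bound is exponential in the degree. Combined with subdivision of the interval, it gives $k\exp(O(\sqrt{u\log u}))$ windows in Theorem 2, where $u=\log(k/\varepsilon)$.

## The procedures

Fix $k$ and $L$. Let

$$M=42k^2L,\qquad\Lambda=3M^2.$$

For $0\le j\le L$, a *cell* of height $j$ is a set $v=\{x_v,\dots,x_v+2^j-1\}\subseteq\Omega$ with $x_v$ divisible by $2^j$. Its size is $|v|=2^j$. Its children are its two halves, and its parent is denoted by $v^*$.

Let $p(x)=b\prod_z(x-z)$ be a nonzero polynomial as in Theorem 1. Sums and products over $z$ run over the complex roots, with multiplicity. Let

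$$\lambda(v)=|b|\prod_z\bigl(|z-x_v|+|v|-1\bigr). \tag{3}$$

By the triangle inequality, $0\le p\le\lambda(v)$ on $v$, and $\lambda(v)\le\lambda(v^*)$.

The plan is to cut $\Omega$ into cells on which $p$ is nearly constant. There are too many possible cells to give each its own windows. We therefore copy each piece of $p$ periodically onto a larger set taken from a short list. The extra copies are placed only where $p$ is much larger, and we shall prove that they can be cancelled exactly.

**Step (i).** *Start from $\Omega$. Split a cell $v$ whenever $|v|>1$ and some root satisfies $|z-x_v|\le4k|v|$. Let $\mathcal T$ be the resulting tree.*

Every $v\in\mathcal T$ other than $\Omega$ has a root with

$$|z-x_v|\le9k|v|. \tag{4}$$

Call any cell $u$ *marked* if $|z-x_u|\le20k|u|$ for some root. The parent of a marked cell is marked, and there are at most $41k^2$ marked cells of each height. In particular $|\mathcal T|\le M$.

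**Step (ii).** *Among the first $M^2$ primes, choose $q$ so that distinct marked cells $u$ of the same height have distinct indices $x_u/|u|$ modulo $q$.*

This is the usual fingerprinting argument. There are at most $L(41k^2)^2$ differences of indices, and each has fewer than $L$ prime divisors. So $q$ exists, and $q\le M^4$.

Let $\rho_i(x)=\lfloor x/2^i\rfloor\bmod q$. A *box* is a set

$$B=\{x\in\Omega:\ \rho_i(x)\in Z_i\ \text{ for }0\le i\le L\}, \tag{5}$$

given together with its defining sets $Z_i\subseteq\mathbb Z/q\mathbb Z$. For a cell $v$ of height $j$, let $H_v$ be the box defined by the single condition $\rho_j(x)=\rho_j(x_v)$.

**Step (iii).** *Put $B_\Omega=\Omega$. For every other $v\in\mathcal T$, choose a box $B_v$ such that*

$$v\subseteq B_v\subseteq H_v,\qquad p\ge\Lambda\lambda(v)\ \text{ on }B_v\setminus v. \tag{6}$$

**Step (iv).** *Put $P_v(x)=p\bigl(x_v+(x\bmod|v|)\bigr)$. For $v\ne\Omega$, put $D_v=B_{v^*}\cap H_v$, and let $R_v$ be the symmetric difference of $B_v$ and $D_v$.*

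Modulo $q$, the number $\rho_j(x)$ equals $2\rho_{j+1}(x)$ plus the $j$th binary digit of $x$. Hence, if $v$ and $v'$ are the children of $u$, then $D_v$ and $D_{v'}$ partition $B_u$, and $P_u=P_v$ on $D_v$. Summing down the tree gives

$$p=\sum_{v\text{ leaf}}P_v1_{B_v}+\sum_{v\ne\Omega}P_v\,(1_{D_v}-1_{B_v}). \tag{7}$$

Both $B_v$ and $D_v$ contain $v$, and $D_v\setminus v\subseteq B_{v^*}\setminus v^*$. Thus (6) gives

$$p\ge\Lambda\lambda(v)\quad\text{on }R_v. \tag{8}$$

Two tasks remain. Lemma 1 shows that Step (iii) needs only a short list of boxes, and it rests on Lemmas 2 and 3. Lemma 5 shows that the first sum in (7) can absorb the second, and it rests on Lemma 4.

## The constructive proof and the selection of boxes

**Lemma 1.** For each of the first $M^2$ primes $q$ there is a list of at most $(2kL)^C$ boxes, depending only on $k,L,q$, with the following property. For every $p$ for which $q$ is allowed in Step (ii), all the boxes in Step (iii) can be taken from the list.

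The list is drawn at random. For a given height $j$, one box is drawn as follows, with independent random choices.

**Step (a).** *Put $\sigma_0=1$. Let $\sigma_{s+1}$ be $\max(1,\sigma_s/2)$, $\sigma_s$ or $2\sigma_s$, each option having probability $1/3$. Define the levels $i_0=0$ and $i_{s+1}=i_s+\sigma_s$.*

**Step (b).** *Let $Z_j$ consist of one uniformly chosen residue.*

**Step (c).** *For $s\ge1$ with $j+i_s\le L$, put each residue into $Z_{j+i_s}$ with probability $1/2$. Impose no condition at the other heights.*

Each level halves the chance that a prescribed cell survives, so only $O(\log(2kL))$ levels can be afforded. The next lemma places them.

**Lemma 2.** Let $\ell_0=1$ and $1\le\ell_{a+1}\le\ell_a+1$ for all integers $a\ge0$. Put $\Sigma=\sum_{a=0}^L1/\ell_a$. There is a sequence allowed in Step (a) such that:

(A) at most $1+402\Sigma$ levels lie in $[0,L]$;

(B) if $a,h$ are positive integers and $[i_s,i_{s+1})$ meets $[a-h,a)$, then $\sigma_s\le\max\bigl(1,(\ell_a+h)/99\bigr)$.

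**Proof.** Let $\gamma(i)=\min_{a\ge i}(\ell_a+a-i)$. Then $\gamma\ge1$, $\gamma(0)=1$, and

$$\gamma(i)=\min\bigl(\ell_i,\ \gamma(i+1)+1\bigr).$$

If $\gamma(i)=\ell_i$, then $\gamma(i+1)\le\ell_{i+1}\le\gamma(i)+1$. Otherwise $\gamma(i+1)=\gamma(i)-1$. In both cases

$$|\gamma(i+1)-\gamma(i)|\le1,\qquad\frac1{\gamma(i)}\le\frac2{\ell_i}+\ln\frac{\gamma(i)}{\gamma(i+1)}.$$

Summation gives $\sum_{i=0}^L1/\gamma(i)\le2\Sigma$.

Let $\sigma_s$ be the largest power of two not exceeding $\max(1,\gamma(i_s)/100)$. This maximum changes by at most one percent from $i_s$ to $i_{s+1}$. Hence the sequence is allowed in Step (a).

On $[i_s,i_{s+1})$ we have $\gamma\le201\sigma_s$. So this interval contributes at least $1/201$ to the sum of $1/\gamma$, which proves (A).

In (B) we have $\gamma(i_s)\le\ell_a+a-i_s\le\ell_a+h+\sigma_s$. Since either $\sigma_s=1$ or $100\sigma_s\le\gamma(i_s)$, the bound follows. ∎

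**Lemma 3.** Let $q$ be allowed for $p$ in Step (ii), and let $v\in\mathcal T$, $v\ne\Omega$, have height $j$. The random box $B$ of Steps (a)–(c) satisfies (6) with probability at least $(2kL)^{-C}$.

**Proof.** Call $y\in\Omega\setminus v$ *low* if $p(y)<\Lambda\lambda(v)$. The box must contain $v$ and miss all low points. We cover the low points by clusters of roots, in the spirit of Cartan's lemma.

*Choice of levels.* For integers $a\ge0$, let $r_a=2^a|v|$ and

$$V_a=\sum_z\log\frac{|z-x_v|+r_a}{|z-x_v|+r_0}-\log\Lambda,\qquad A_a=V_{a+1}-V_a,\qquad\ell_a=\max\Bigl(1,\frac{V_{a+1}}{A_a}\Bigr).$$

The numbers $A_a$ are positive and nondecreasing, and

$$\sum_z\frac{r_a}{|z-x_v|+r_a}\le A_a\le k. \tag{9}$$

In particular, at most $4A_a$ roots lie within distance $3r_a$ of $x_v$. We have $\ell_0=1$, and the monotonicity of $A_a$ gives $\ell_{a+1}\le\ell_a+1$.

By (4), $V_a\ge1$ whenever $a\ge\log(20k\Lambda)$. For these $a$,

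$$1/\ell_a=A_a/V_{a+1}\le\ln(V_{a+1}/V_a).$$

Since $V_{L+1}\le k(L+1)$, we obtain

$$\Sigma\le C\log(2kL). \tag{10}$$

Condition on the event that the levels in $[0,L]$ are those of Lemma 2 and that $v\subseteq B$. This event has probability at least

$$q^{-1}6^{-1-402\Sigma}. \tag{11}$$

It implies $B\subseteq H_v$. The remaining membership choices in Step (c) are still independent and fair.

*Covering the low points.* Suppose that a low point $y$ satisfies $|y-x_v|<2|v|$, or lies within distance $|v|$ of a root. Its cell of height $j$ is marked and differs from $v$. By Step (ii), $y\notin H_v$, so $y\notin B$.

Every other low point lies in a ring $r_a\le|y-x_v|<2r_a$ with $1\le a<L-j$. We use the following observation. Let $u$ be a marked cell of height $j+a-h$ that meets this ring, where $1\le h\le a$. If $[a-h,a)$ contains at least $n$ levels, then

$$\Pr(u\cap B\ne\emptyset)\le2^{-n}. \tag{12}$$

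Indeed, for each such level $i$, the cells of height $j+i$ containing $u$ and $v$ are distinct and marked. Their residues therefore differ. The residue of the first belongs to $Z_{j+i}$ with probability at most $1/2$, independently for different $i$.

Suppose first that $\ell_a<100$. By (B) with $h=1$, the number $a-1$ is a level. At most six cells of height $j+a-1$ meet the ring, and they are marked by (4). Put them all into the cover. Their bounds (12) add up to at most $3\le300/\ell_a$.

Suppose next that $\ell_a\ge100$, and write $r=r_a$. For each root,

$$\log\frac{|y-z|}{|z-x_v|+r}\ \ge\ -\frac{18r}{|z-x_v|+r}-\log^+\frac r{|y-z|}. \tag{13}$$

If $|z-x_v|\ge5r$, this follows from $|y-z|\ge|z-x_v|-2r$ and from $\log(1-s)\ge-2s$ on $[0,\frac12]$. If $|z-x_v|<5r$, it follows from $\log6\le3$.

Sum (13) over the roots. Using (3), (9) and $p(y)<\Lambda\lambda(v)$, we get

$$\sum_z\log^+\frac r{|y-z|}>V_a-18A_a=(\ell_a-19)A_a. \tag{14}$$

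Let $n_h(y)$ be the number of roots with $|y-z|<2^{-h}r$. It is nonincreasing in $h$ and at most $4A_a$. The left side of (14) is at most $\sum_{h\ge0}n_h(y)$.

Put $h_t=2^t\lceil\ell_a/10\rceil$ for $t\ge0$. If $n_{h_t}(y)\le4^{-t}A_a$ for all $t$, then

$$\sum_{h\ge0}n_h(y)\le4A_ah_0+\sum_{t\ge0}h_t4^{-t}A_a=6A_ah_0\le(\ell_a-19)A_a,$$

contrary to (14). Hence, for some $t$,

$$n_{h_t}(y)>4^{-t}A_a. \tag{15}$$

Here $h_t<a$, because $y$ is not within distance $|v|$ of a root. Put the cell of height $j+a-h_t$ containing $y$ into the cover. It is marked, by (15).

Let $\nu_a$ be the number of roots with $r_a/2<|z-x_v|<3r_a$. Every root counted in (15) is one of these. For fixed $a$ and $t$, a root is counted for at most three cells. So at most $3\cdot4^t\nu_a/A_a$ cells arise from the pair $(a,t)$.

By (B), every interval $[i_s,i_{s+1})$ meeting $[a-h_t,a)$ has length at most $h_t/9$. Thus $[a-h_0,a)$ contains at least four levels, and so does $[a-h_t,a-h_{t-1})$ for $t\ge1$, as long as $h_t<a$. So (12) applies with $n=4(t+1)$. The bounds for this ring add up to at most

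$$\sum_{t\ge0}3\cdot4^t\,\frac{\nu_a}{A_a}\,16^{-t-1}=\frac{\nu_a}{4A_a}.$$

*Avoiding the cover.* A root is counted in $\nu_a$ for at most three values of $a$. If it is the $s$th nearest root to $x_v$, then $s\le4A_a$ for these values. Hence the sum of the bounds (12) over the whole cover is at most

$$W=300\Sigma+3(1+\ln k).$$

Each event $\{u\cap B=\emptyset\}$ is decreasing in the membership choices. Harris's inequality [6] states that, for independent binary variables, the probability of an intersection of decreasing events is at least the product of their probabilities. Since $1-s\ge e^{-2s}$ on $[0,\frac12]$, the box misses the whole cover with conditional probability at least $e^{-2W}$. Together with (10) and (11), this proves the lemma. ∎

**Proof of Lemma 1.** Fix $q$. Condition (6) depends only on $v$ and on the set $Y=\{y\in\Omega:p(y)<\Lambda\lambda(v)\}$. The indicator of $Y$ changes its value at most $k$ times along $\Omega$. Hence there are at most $2^{L+1}\cdot2\cdot2^{kL}\le2^{4kL}$ pairs $(v,Y)$.

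Let $\pi_0$ be the bound of Lemma 3. Draw $\lceil4kL/\pi_0\rceil$ independent boxes for each height. The probability that some required pair is served by none of them is at most $2^{4kL}e^{-4kL}<1$. Take a successful draw, and add $\Omega$ to it. ∎

## The positivity theorem

We can now define the windows. Fix $q$, and enlarge the list of Lemma 1 twice. First add the intersections of its members with the sets $H_v$, of which there are at most $q(L+1)$. Then add all truncations of the members, obtained by dropping the conditions in (5) below some height.

Call a set *simple* if it is a Boolean combination of at most five members of the enlarged list. Let $\xi_0=0$, and let $\xi_j(x)=(x\bmod2^j)/(2^j-1)$ for $j\ge1$. The functions of Theorem 1 are

$$1_A\quad\text{and}\quad(1\pm\xi_j^{\,d})\,1_A,\qquad A\text{ simple},\quad0\le j\le L,\quad1\le d\le k, \tag{16}$$

taken for all the first $M^2$ primes. They are nonnegative and do not depend on $p$. Their number is at most $(2kL)^C$.

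Write $F\preceq G$ if $G-F$ is a nonnegative combination of the functions (16). This is stronger than the pointwise inequality. We must prove that $p\succeq0$.

**Lemma 4.** If a box $Q$ is disjoint from a cell $w$, then $Q\cap H_u=\emptyset$ for some cell $u\supseteq w$.

**Proof.** Let $w$ have height $j$, and let $Q$ have defining sets $Z_i$. If $\rho_i(x_w)\notin Z_i$ for some $i\ge j$, take for $u$ the cell of height $i$ containing $w$.

Otherwise take $u=w$. Suppose that $x\in Q\cap H_w$, and put $x'=x_w+(x\bmod2^j)$. Then $x'\equiv x\pmod{q2^j}$, so $\rho_i(x')=\rho_i(x)\in Z_i$ for $i\le j$. For $i\ge j$ we have $\rho_i(x')=\rho_i(x_w)\in Z_i$. Thus $x'\in Q\cap w$, a contradiction. ∎

With sums over $\mathcal T$, let

$$S=\sum_{u\text{ leaf}}\lambda(u)1_{B_u},\qquad E=\sum_{u\ne\Omega}\lambda(u)1_{R_u}.$$

**Lemma 5.** $E\preceq S/2$.

**Proof.** Fix $v\in\mathcal T$ with $v\ne\Omega$ and $R_v\ne\emptyset$. Call $u\in\mathcal T$ *high* if $\lambda(u)\ge\Lambda\lambda(v)$. The parent of a high cell is high, and $\Omega$ is high by (8).

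Partition $B_v\setminus D_v$ according to the greatest height at which a condition of $D_v$ fails. Partition $D_v\setminus B_v$ in the same way, using the conditions of $B_v$. Each resulting piece $Q$ of $R_v$ is a box. It is also a Boolean combination of three members of the enlarged list.

For such a piece and any $u\in\mathcal T$ other than $\Omega$,

$$1_Q1_{D_u}\preceq1_Q1_{B_u}+1_Q1_{R_u}, \tag{17}$$

$$1_Q1_{B_u}\preceq1_Q1_{D_u}+1_Q1_{R_u},\qquad1_Q1_{D_u}\preceq1_Q1_{B_{u^*}}. \tag{18}$$

Indeed, each of the three differences is a nonnegative multiple of the indicator of a simple set.

Start from $1_Q=1_Q1_{B_\Omega}$. At each high cell $u$ that is not a leaf, split $B_u$ into the sets $D_w$ of its children, and apply (17) to the high children. This gives

$$1_Q\preceq\sum_{u\text{ high leaf}}1_Q1_{B_u}+\sum_{u\ne\Omega\text{ high}}1_Q1_{R_u}+\sum_w1_Q1_{D_w}, \tag{19}$$

where $w$ runs over the cells of $\mathcal T$ that are not high but have a high parent.

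On such a cell $w$ we have $p<\Lambda\lambda(v)$. By (8), it is disjoint from $Q$. Lemma 4 gives a cell $u\supseteq w$ with $Q\cap H_u=\emptyset$. If $u=w$, then $1_Q1_{D_w}=0$. Otherwise apply (18) repeatedly, moving up from $w$ to $u$. Since $1_Q1_{B_u}=0$, we obtain

$$1_Q1_{D_w}\preceq\sum_{w\subsetneq u'\subsetneq u}1_Q1_{R_{u'}}. \tag{20}$$

All the cells $u'$ in (20) are high.

There are fewer than $M$ cells $w$. Insert (20) into (19) and sum over the pieces $Q$. Then use $1_{R_v}1_A\preceq1_A$ for $A=B_u$ and $A=R_u$, which holds because $A\setminus R_v$ is simple. The result is

$$1_{R_v}\preceq M\Bigl(\sum_{u\text{ high leaf}}1_{B_u}+\sum_{u\ne\Omega\text{ high}}1_{R_u}\Bigr).$$

By the definition of a high cell,

$$\lambda(v)1_{R_v}\preceq\frac M\Lambda\,(S+E).$$

This also holds when $R_v$ is empty. Summing over $v$ gives $E\preceq\frac13(S+E)$, which is the assertion. ∎

**Proof of Theorem 1.** For a cell $v$ of height $j$, expand

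$$P_v=b\prod_z\bigl(x_v-z+(|v|-1)\xi_j\bigr)=\sum_{d=0}^kb_d\,\xi_j^{\,d}.$$

The coefficients are real, $b_0=p(x_v)\ge0$, and $\sum_d|b_d|\le\lambda(v)$. Hence $(\lambda(v)\pm P_v)1_A\succeq0$ for every simple set $A$. Taking $A=D_v\setminus B_v$ and $A=B_v\setminus D_v$ gives

$$P_v(1_{D_v}-1_{B_v})\succeq-\lambda(v)1_{R_v}.$$

If $v$ is a leaf, then either $|v|=1$ or every root is farther than $4k|v|$ from $x_v$. In both cases $\lambda(v)\le e^{1/4}b_0\le\frac43b_0$. Therefore $b_0-\sum_{d\ge1}|b_d|\ge\lambda(v)/2$, and

$$P_v1_{B_v}\succeq\tfrac12\lambda(v)1_{B_v}.$$

By (7) and Lemma 5, $p\succeq S/2-E\succeq0$. ∎

**Proof of Theorem 2.** Let $0<\eta\le1/2$ and $L=\lceil\log(1/\eta)\rceil+3$. Divide the circle into $8k$ equal half-open arcs, and take a uniform grid with $2^L$ points in each arc.

Let $t$ be a real trigonometric polynomial of degree at most $k$. Let $T_\alpha t$ be its Taylor polynomial of degree $L-1$ at the left end of the arc $\alpha$. Let $Jt$ be its piecewise linear interpolant on the grid. Each arc is shorter than $1/k$, so Bernstein's inequality $\|t^{(d)}\|\le k^d\|t\|$ gives

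$$|t-T_\alpha t|\le\tfrac14\eta\|t\|\ \text{ on }\alpha,\qquad\|t-Jt\|\le\tfrac14\eta\|t\|. \tag{21}$$

Take the functions of Theorem 1, for degree $L-1$, on the grid of each arc. Extend them by zero to the other grid points and interpolate linearly. Add the constant function to the family. This gives at most $kL^C$ nonnegative splines.

If $t\ge0$, apply Theorem 1 to $T_\alpha t+\eta\|t\|/4$ on each arc, and then add the constant $\eta\|t\|/4$. By (21), we obtain a nonnegative combination $s$ of the splines with

$$t\le s\le t+\eta\|t\|.$$

Now let $p\in\mathcal P_k$ and $t(\theta)=p((1-\cos\theta)/2)$. Expansion in Legendre polynomials gives $\|p\|\le\sum_{i=0}^k(2i+1)=(k+1)^2$. Choose $\eta=\varepsilon/(k+1)^4$, and regard the splines on $[0,\pi]$ as functions of $x$. Then

$$p\le s\le p+\varepsilon/(k+1)^2,$$

and $g=s/\int_0^1s\,dx$ has both required properties. Discard the splines that vanish identically, and normalize the others to be densities. ∎

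## The estimation theorem

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ and $\mathrm{KL}(f,g)=\int f\ln(f/g)$.

**Theorem 3.** Let $m\ge2$, and use the windows of Theorem 2 with $\varepsilon=1/m$. For every density $f$ on $[0,1]$, the super-parametric estimator satisfies

$$\mathbb E\,h^2(f,\hat f)\le2\inf_{p\in\mathcal P_k}\mathrm{KL}(f,p)+\frac{k\,(2\log(km))^C}{m}.$$

**Proof.** We use the resolvability method that originates with Barron and Cover [7]. Fix $p$ with $\mathrm{KL}(f,p)<\infty$. The mixture $g$ of Theorem 2 has $\mathrm{KL}(f,g)\le\mathrm{KL}(f,p)+2/m$.

Round the weights of $\hat f$ upward to multiples of $1/(Nm)$. The resulting function $\hat G$ satisfies $\hat G\ge\hat f$ and $\int(\hat G-\hat f)\le1/m$. It belongs to a fixed set $\mathcal G$ with

$$|\mathcal G|\le\binom{Nm+2N}{N}\le\bigl(e(m+2)\bigr)^N.$$

Let $a(G)=\int\sqrt{fG}$. Almost surely $a(\hat G)>0$. The likelihood of $\hat G$ is at least that of $g$, so

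$$a(\hat G)^{-m}\prod_j\sqrt{\frac{g(X_j)}{f(X_j)}}\le\sum_{G\in\mathcal G,\ a(G)>0}a(G)^{-m}\prod_j\sqrt{\frac{G(X_j)}{f(X_j)}}.$$

The right side has expectation at most $|\mathcal G|$. By Jensen's inequality,

$$\mathbb E\bigl[-2\ln a(\hat G)\bigr]\le\mathrm{KL}(f,g)+\frac{2\ln|\mathcal G|}m.$$

Finally, $h^2(f,\hat G)\le-2\ln a(\hat G)+1/m$ and $h^2(\hat G,\hat f)\le1/m$. The triangle inequality for $h$ completes the proof. ∎

## Optimization on polyhedra

A polyhedron has a *lift of size $N$* if it is a linear image of a set defined by linear equations and at most $N$ linear inequalities.

**Theorem 4.**

(a) For $n>k\ge2$, the cyclic polytope $\operatorname{conv}\{(x,x^2,\dots,x^k):x=1,\dots,n\}$ has a lift of size $(2k\log n)^C$.

(b) Let $\mathcal Y$ be the cone of positive semidefinite Hermitian Toeplitz matrices of order $k+1$, where $k\ge1$. For $0<\varepsilon\le1/2$ there is a polyhedral cone $\mathcal Y'\subseteq\mathcal Y$, with a lift of size $k(2\log(k/\varepsilon))^C$, that contains $Y+\varepsilon Y_{11}I$ for every $Y\in\mathcal Y$.

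**Proof.** (a) Yannakakis [8] proved that a polytope has a lift of size $N$ if its matrix of facet slacks at the vertices is a sum of $N$ nonnegative matrices of rank one. Here the slack of each facet is a polynomial in $x$ of degree at most $k$, nonnegative on $\{1,\dots,n\}$. Cover this set by two blocks of $2^{\lfloor\log n\rfloor}$ consecutive integers. Apply Theorem 1 to each block, and set the functions of the second block to zero on the overlap.

(b) Put $\delta=\varepsilon/4$ and $\eta=\delta/(2k+1)$, and use the arcs and the grid of (21). Let $t_0$ denote the mean of $t$. Let $K$ be the cone of real trigonometric polynomials of degree at most $k$ such that $t_0\ge0$ and $T_\alpha t+\delta t_0\ge0$ on the grid of every arc $\alpha$. By Theorem 1, each grid condition says that $T_\alpha t+\delta t_0$ is a nonnegative combination of $L^C$ fixed functions. So $K$ has a lift of size $kL^C$.

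A nonnegative $t$ satisfies $\|t\|\le(2k+1)t_0$, and hence lies in $K$ by (21). Conversely, if $t\in K$, then (21) gives $t\ge-\beta$, where $\beta=\delta t_0+\eta\|t\|$. Since $t+\beta\ge0$, we have $\|t\|\le(2k+1)(t_0+\beta)$. Thus $\beta\le2\delta t_0+\delta\beta$, and so $t+\varepsilon t_0\ge0$.

By the Fejér–Riesz theorem, $\mathcal Y$ is the dual of the cone of nonnegative trigonometric polynomials. In this duality $I$ is the functional $t\mapsto t_0$. Let $\mathcal Y'$ be the dual of $K$. Then $\mathcal Y'\subseteq\mathcal Y$, and for $Y\in\mathcal Y$ and $t\in K$,

$$\langle Y+\varepsilon Y_{11}I,\,t\rangle=\langle Y,\,t+\varepsilon t_0\rangle\ge0.$$

By Farkas's lemma, a polyhedral cone and its dual have lifts of the same size. ∎

**Remark 1.** *Part (a) is optimal apart from the value of $C$ when $n\ge k^2$. Any $\lfloor k/2\rfloor$ vertices of the cyclic polytope span a face, while a lift of size $N$ allows at most $2^N$ faces [9]. Hence $N\ge\log\binom n{\lfloor k/2\rfloor}\ge\frac16k\log n$.*

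**Remark 2.** *The Toeplitz structure is essential in part (b). For all positive semidefinite matrices of order $k$ and trace one, Fawzi [10] proved that size $e^{c\sqrt k}$ is necessary even at constant accuracy.*

## Examples

**Example 1.** Let $f(x)=12(x-\frac12)^2$. Let $g$ be a nonnegative combination of Bernstein polynomials of degree $n$. In the variable $\tau=\ln(x/(1-x))$,

$$f=3\tanh^2(\tau/2),\qquad g=(1+e^\tau)^{-n}\sum_ic_ie^{i\tau},\quad c_i\ge0.$$

The Cauchy–Schwarz inequality gives $g(\tau)^2\le e^{n\tau^2/4}g(0)g(2\tau)$. Taking $\tau=n^{-1/2}$ shows that $\|f-g\|\ge c/n$ for an absolute $c>0$. With $N$ windows from Theorem 2, the error is $O(\exp(-N^{c}))$.

**Example 2.** Let $f$ be any density that is analytic near $[0,1]$. It may have zeros. There are polynomials $P$ of degree $k$ whose errors $\delta_k=\|f-P\|$ decrease geometrically. Normalizing $P+\delta_k$ gives $p\in\mathcal P_k$ with $p\ge f/(1+2\delta_k)$. Hence $\mathrm{KL}(f,p)\le2\delta_k$ and $\|f-p\|=O(\delta_k)$.

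So $O((\log(1/\varepsilon))^C)$ windows give uniform accuracy $\varepsilon$. With $k=\lceil\ln^2m\rceil$, the estimator uses $O((\log m)^C)$ windows and has risk $O((\log m)^C/m)$. These windows do not depend on $f$.

**Example 3.** Let $f$ be positive and $s$ times continuously differentiable. Jackson's theorem gives $\delta_k=O(k^{-s})$, so

$$\mathrm{KL}(f,p)\le\int(f-p)^2/p=O(k^{-2s}).$$

With $k\asymp m^{1/(2s+1)}$, the risk is $O(m^{-2s/(2s+1)}(\log m)^C)$. This is the usual optimal rate, up to a power of the logarithm that does not depend on $s$. No roughness penalty is used.

## Discussion and conclusion

In one variable, the choice of nonnegative windows made in [1] costs only a polylogarithmic factor in the number of parameters, provided the windows are designed for the purpose. These windows are unlike the usual local bumps. They are spread over the interval, and the same window serves many possible positions of the zeros.

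Several parts of the proof have predecessors. Periodic copying is a form of the folding in [4]. Subtracting unwanted contributions at places where the slack is large appears in Kwan, Sauermann and Zhao [11], who build on work of Shitov. The search for a height of disagreement in Lemmas 4 and 5 resembles the Karchmer–Wigderson game, which Hrubeš [12] connected with nonnegative factorization. The new ingredients are the selection of logarithmically many levels in Lemma 3 and the absorption inequality of Lemma 5.

The result is theoretical. The exponent $C$ given by the proof is very large, the list of boxes is obtained by random sampling, and no numerical experiment was made. It remains open to find the least exponents in Theorem 1 and an explicit family of practical size.

## References

[1] Y.-S. Tsai, "Application of quantum theory to super-parametric density estimation," arXiv preprint (October 2007).

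[2] I. J. Good and R. A. Gaskins, "Nonparametric roughness penalties for probability densities," Biometrika, Vol. 58 (1971), pp. 255–277.

[3] U. Marteau-Ferey, F. Bach and A. Rudi, "Non-parametric models for non-negative functions," arXiv:2007.03926.

[4] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," Mathematics of Operations Research, Vol. 26 (2001), pp. 193–205.

[5] Y. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich, "Small extended formulations for cyclic polytopes," Discrete & Computational Geometry, Vol. 53 (2015), pp. 809–816.

[6] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," Proceedings of the Cambridge Philosophical Society, Vol. 56 (1960), pp. 13–20.

[7] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," IEEE Transactions on Information Theory, Vol. 37 (1991), pp. 1034–1054.

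[8] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," Journal of Computer and System Sciences, Vol. 43 (1991), pp. 441–466.

[9] M. X. Goemans, "Smallest compact formulation for the permutahedron," Mathematical Programming, Vol. 153 (2015), pp. 5–11.

[10] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," arXiv:1811.09649.

[11] M. Kwan, L. Sauermann and Y. Zhao, "Extension complexity of low-dimensional polytopes," arXiv:2006.08836.

[12] P. Hrubeš, "On ε-sensitive monotone computations," Computational Complexity, Vol. 29 (2020).
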